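# A High-Dimensional Point Set on Which k-means Is Exponentially Slow from Every Choice of 2 to *cn* Data Points as Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

The `k-means` method is usually started from $k$ of the data points, and a user who meets a slow run is free to draw new seeds or to change $k$. We show that this freedom can be useless. There is a constant $c>0$ such that, for infinitely many $n$, a single set of $n$ points in $\mathbb{R}^n$ forces `k-means` to take at least $2^{cn}$ iterations to converge, for *every* $k$ with $2\le k\le cn$ and *every* choice of $k$ data points as seeds. The set has spread less than 10. We also show that the dimension cannot be lowered to $o(n)$, and that the range of $k$ cannot be extended to $n-o(n/\log n)$.

## 1 Introduction

The `k-means` method of Lloyd [8] clusters $n$ points by alternating two steps. It sends each point to the nearest of $k$ centers, and it moves each center to the mean of the points it received. The method usually converges quickly, although its worst-case running time is exponential.

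The initial centers, however, are chosen by the user. The common rules, such as uniform sampling, farthest-first traversal and `k-means++` [3], pick $k$ of the data points. It is also routine to restart several times and to try several values of $k$. A lower bound for one starting configuration says little about such a search. This raises a basic question: does every data set have *some* seeding from which `k-means` is fast?

**Related Work** No partition occurs twice in a run, which gives an upper bound of $O(k^n)$ iterations. Inaba, Katoh and Imai [7] gave a bound of $n^{O(kd)}$ in dimension $d$. Har-Peled and Sadri [6] proved a lower bound of $\Omega(n)$ for two centers on a line.

The first superpolynomial lower bound, $2^{\Omega(\sqrt n)}$, is due to Arthur and Vassilvitskii [2]. Vattani [11] improved it to $2^{\Omega(n)}$, even in the plane. Roughgarden and Wang [9] showed that computing the outcome of a run from given centers is PSPACE-complete. These constructions prescribe the starting centers and use a growing number of them. On the positive side, Arthur, Manthey and Röglin [1] proved that the smoothed running time is polynomial.

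The closest earlier result is the "probability boosting" of [2, Proposition 3.5]. It enlarges a hard instance so that it stays hard, with high probability, under uniformly random seeds. Applied to Vattani's instance, it gives $2^{\Omega((n/\log n)^{1/3})}$ iterations. This covers one value of $k$ and one distribution of seeds, and the argument needs the seeds to land in prescribed groups of points. A separate transformation in [2] makes the spread constant.

**Our Results** We raise the probability to one, and we do so for a linear range of $k$ at once. For infinitely many $n$, we construct $n$ points in $\mathbb{R}^n$ on which `k-means` takes at least $2^{cn}$ iterations from every set of between $2$ and $cn$ data points. Here $c>0$ is a small absolute constant that we do not optimize. The points have constant spread, and their coordinates can be taken to be $O(n)$-bit integers.

For $k$ in this range, the bound applies to every seeding rule that returns data points, whatever its computational power. It also applies to the fastest of any number of restarts. Like the earlier lower bounds, it concerns running the method to exact convergence.

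An exponentially long run depends on exponentially fine near-ties, and each seed may carry off points on which those near-ties depend. We deal with this in three steps.

1. We place the points on a sphere so that, whatever the seeds are, exactly two of them obtain large clusters. Each remaining seed is trapped in a block of constant size.
2. A planar gadget brings the two large clusters into exact balance on all the other blocks.
3. These blocks then run a binary counter, designed so that *every subset* of its digits is again a binary counter.

Several ingredients have precedents. Replacing a point by two mirror images in a private direction is the low-spread device of [2], and the boosting argument there also uses orthogonal directions and small offsets to decide between seeds. Large gadgets that reset smaller ones drive Vattani's construction. Exponentially long runs of symmetric threshold networks go back at least to Haken and Luby [5] and to Goles and Martínez [4]. Our network must in addition be positive definite and survive arbitrary deletions of digits.

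Section 3 proves the lower bound. Section 4 shows that its dimension is optimal up to a constant factor, as is its exponent for fixed $k$, and that it cannot hold for $k=n-o(n/\log n)$. Section 5 lists open problems.

## 2 Preliminaries

We write $\mathrm{cm}(C)$ for the center of mass of a finite multiset $C$, and $[m]$ for $\{1,\dots,m\}$. Given a finite set $X\subset\mathbb{R}^d$ and $k$ centers, one *iteration* of `k-means` does the following.

1. Assign each point of $X$ to a nearest center. The points assigned to a center form its cluster.
2. Move the center of each cluster $C$ to $\mathrm{cm}(C)$, and discard empty clusters.

The method stops after the first iteration in which no center moves. Waiting instead for the partition to repeat can only take longer. To start *from a partition* means to start from the centers of mass of its parts.

**Definition 2.1.** *A* seeding *of $X$ is a subset $S\subseteq X$, used as the set of initial centers. We let $T(X,S)$ denote the resulting number of iterations.*

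Unless we say otherwise, our bounds on $T(X,S)$ hold for every way of breaking ties. The *spread* of $X$ is its largest pairwise distance divided by its smallest.

## 3 Lower Bounds

We first state the main theorem and reduce it to a statement about two clusters. We then build the counter, and after it the gadget that starts the counter.

### 3.1 $2^{\Omega(n)}$ Construction

**Theorem 3.1.** *There is an absolute constant $W$ with the following property. For every $m$ there is a set $X$ of $n=2Wm$ points in $\mathbb{R}^n$, with spread less than $10$, such that*
$$T(X,S)\ge 2^{m-k}$$
*for every $k$ with $2\le k\le m-10^5W$ and every seeding $S$ of size $k$.*

Taking $m\ge 2\cdot10^5W$ and $c=1/(4W)$ gives the result stated in the introduction.

**Corollary 3.2.** *For every sufficiently large multiple $n$ of $2W$, there is a set of $n$ points in $\mathbb{R}^n$, with spread less than $10$, on which `k-means` takes at least $2^{cn}$ iterations from every seeding of size between $2$ and $cn$.*

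The proof has two parts. We show that the following object yields a hard point set, and we then construct it.

**Definition 3.1.** *Let $Y$ be a multiset of vectors of norm less than $19$, divided into* modules *$Y_1,\dots,Y_m$ of $W$ points each. Write $Y_I=\bigcup_{i\in I}Y_i$. Let $H_1,H_2\subseteq Y$, and suppose that every module meets both $H_1$ and its complement. We call this a* primed system *if the following hold.*

1. *Whenever $y,y'\in Y$ have different positions, the hyperplane through the origin orthogonal to $y'-y$ strictly separates $H_1$ from $Y\setminus H_1$.*
2. *For every nonempty $J\subseteq[m]$ and every $y\in Y$, the quantity*
$$\|y-\mathrm{cm}(Y_J\setminus H_1)\|^2-\|y-\mathrm{cm}(Y_J\cap H_1)\|^2$$
*is greater than $1$ if $y\in H_2$, and less than $-1$ otherwise.*
3. *For every nonempty $I\subseteq[m]$, run `2-means` on $Y_I$ from the partition $(Y_I\setminus H_2,\;Y_I\cap H_2)$. Each of the first $2^{|I|}$ iterations has no ties and changes the partition. In each of these partitions, including the initial one, each cluster contains the same positive number of points from every module in $I$.*

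Property 1 will control the first iteration of `k-means`, Property 2 the second, and Property 3 the rest.

**Lemma 3.3.** *Suppose there is a primed system in $\mathbb{R}^d$ with $m$ modules of size $W$. Then there is a set $X$ of $2Wm$ points in $\mathbb{R}^{d+m+Wm}$, with spread less than $10$, such that $T(X,S)\ge2^{m-k}$ for every seeding $S$ of size $k$ with $2\le k\le m-10^5W$.*

*Proof.* Put $r_0=10^5W$, and let
$$K=\{\kappa:\ \langle\kappa,y\rangle>0\text{ for all }y\in H_1,\ \ \langle\kappa,y\rangle<0\text{ for all }y\in Y\setminus H_1\}.$$
This is a convex cone that does not contain $0$. By Property 1, any two different positions in $Y$ differ by an element of $K$ or of $-K$. In particular $K$ is nonempty. Fix $\kappa\in K$.

*The points.* Each member $y$ of the multiset $Y$ gives two data points, its *lifts*, with signs $s=\pm1$. Number the lifts from $1$ to $2Wm$. Let $e_i$ for $i\in[m]$ and $f_y$ for $y\in Y$ be the standard bases of $\mathbb{R}^m$ and $\mathbb{R}^{Wm}$. If lift number $j$ comes from $y\in Y_i$ and has sign $s$, it is the point
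$$x=\Big(\tilde y,\ \ 50e_i,\ \ s\sqrt{400-\|\tilde y\|^2}\,f_y\Big),\qquad\text{where }\tilde y=y+\delta j\kappa .$$
We write $y(x)$ and $\tilde y(x)$ for these two vectors. The parameter $\delta>0$ will be small, and in particular small enough that every $\|\tilde y\|$ is less than $19$.

The lifts of $Y_i$ form the *block* $X_i$, which lies on the sphere of radius $20$ about $(0,50e_i,0)$. Therefore
$$\text{the convex hull of a block has squared diameter at most }1600,\tag{1}$$
$$\text{the convex hulls of two blocks are at squared distance at least }5000.\tag{2}$$
Since $400-\|\tilde y\|^2>39$, all squared distances between data points lie between $78$ and $6600$. So the spread is less than $10$.

Order the data points by setting $x'\prec x''$ if $y(x'')-y(x')\in K$, or if these two positions coincide and $x'$ has the smaller number. This is a linear order. For small $\delta$, every data point $x$ and every pair $x'\prec x''$ satisfy
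$$\langle\tilde y(x),\ \tilde y(x'')-\tilde y(x')\rangle\ \ \begin{cases}>0&\text{if }y(x)\in H_1,\\<0&\text{otherwise.}\end{cases}\tag{3}$$
Indeed, as $\delta\to0$ the first vector tends to $y(x)$, while the second either tends to an element of $K$ or is a positive multiple of $\kappa$.

*Iteration 1.* Fix a seeding $S$ of size $k$. Let $\alpha$ and $\beta$ be its first and last elements in the order $\prec$, and let $A$ and $B$ be their clusters. Call the other $k-2$ seeds, and their clusters, *extra*. Define
$$J=\{i: X_i\text{ contains no seed}\},\qquad I=\{i: X_i\text{ contains no extra seed}\}.$$
Then $J\subseteq I$, and we have $|J|\ge m-k\ge r_0$ and $|I|\ge m-k+2$.

By (1) and (2), a point whose block contains a seed chooses a seed in that block. If $x$ lies in a block with no seed, then every seed $x'$ satisfies
$$\|x-x'\|^2=5800-2\langle\tilde y(x),\tilde y(x')\rangle .$$
By (3), the point $x$ chooses $\beta$ if $y(x)\in H_1$, and $\alpha$ otherwise.

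So after iteration 1, the cluster $B$ consists of all lifts of $Y_J\cap H_1$ and at most $2W$ points from the block of $\beta$. Likewise, $A$ consists of all lifts of $Y_J\setminus H_1$ and at most $2W$ points from the block of $\alpha$. In particular:

- (a) $A$ and $B$ each have at least $r_0$ points.
- (b) Every extra cluster lies inside one block $X_i$ with $i\notin I$, and every such block contains an extra cluster.

From here on we use only strict inequalities of the form $\|x-\mathrm{cm}(C)\|<\|x-\mathrm{cm}(C')\|$, with $x\in X$ and $C,C'\subseteq X$. There are finitely many of these over all seedings. We may therefore verify them at $\delta=0$, and then take $\delta$ small enough to preserve them.

*The extra clusters stay trapped.* Let $C\subseteq X$ have at least $r_0$ points. Write $\mathrm{cm}(C)=(\bar y_C,\,50p,\,q)$. Here $p$ is a probability vector with entries at most $2W/|C|$. The vector $q$ has at most $|C|$ nonzero entries, each of absolute value at most $20/|C|$.

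Let $x=(y,\,50e_i,\,s\ell f_y)$ be a data point, where $\ell^2=400-\|y\|^2$. Expanding the squares gives
$$\big|\,\|50e_i-50p\|^2-2500\,\big|\le\frac{10^4W}{|C|},\qquad \big|\,\|s\ell f_y-q\|^2-\ell^2\,\big|\le\frac{1200}{|C|}.$$
Hence
$$\Big|\,\|x-\mathrm{cm}(C)\|^2-\big(\|y-\bar y_C\|^2+2500+\ell^2\big)\Big|\le\frac15 .\tag{4}$$
Since $\|y-\bar y_C\|<38$ and $\ell\le20$, it follows that
$$1600<\|x-\mathrm{cm}(C)\|^2<5000 .$$

Compare this with (1) and (2). If (a) and (b) hold, then in the next iteration every point of a block outside $I$ joins an extra cluster of its own block, and every point of a block in $I$ joins $A$ or $B$. Thus (b) is preserved. It remains to see how the blocks in $I$ are divided between $A$ and $B$.

*Iteration 2.* The vector $\bar y_A$ is within $38\cdot2W/r_0$ of $\mathrm{cm}(Y_J\setminus H_1)$. Replacing one by the other changes the squared distance to any $y\in Y$ by at most $76\cdot76W/r_0<0.06$. The same is true of $\bar y_B$ and $\mathrm{cm}(Y_J\cap H_1)$.

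By (4), the difference $\|x-\mathrm{cm}(A)\|^2-\|x-\mathrm{cm}(B)\|^2$ is therefore within $2(0.2+0.06)<1$ of the quantity in Property 2 for $y(x)$. So after iteration 2, the cluster $B$ is exactly the set of lifts of $Y_I\cap H_2$, and $A$ is exactly the set of lifts of $Y_I\setminus H_2$. This includes the blocks of $\alpha$ and $\beta$ if they belong to $I$.

*Later iterations.* Suppose that $(A,B)$ is the lift of one of the partitions in Property 3. Then (a) holds, because both clusters meet every block in $I$. The middle components of both centers equal $\frac{50}{|I|}\sum_{i\in I}e_i$. Their last components vanish, since the two lifts of each point cancel. Hence
$$\|x-\mathrm{cm}(A)\|^2-\|x-\mathrm{cm}(B)\|^2=\|y(x)-\bar y_A\|^2-\|y(x)-\bar y_B\|^2 .$$

By induction, $A$ and $B$ follow the run in Property 3 for $2^{|I|}$ iterations. Each of these iterations changes $(A,B)$, and no point of $A\cup B$ is tied, so the centers cannot have stopped moving earlier. We conclude that $T(X,S)\ge2^{|I|}\ge2^{m-k}$. □

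The same proof applies if an empty cluster keeps its last center, since that center stays in the convex hull of its block.

### 3.2 A Counter That Survives Deletions

Suppose the data are antipodal pairs $\pm h_\nu$, and each of two clusters holds one point of every pair. The two centers are then opposite, and an iteration of `2-means` simply updates a vector of signs. We now choose the $h_\nu$ so that this process counts in binary, whichever modules are present.

**Lemma 3.4.** *For every $m$ there are vectors $h_1,\dots,h_{4m}\in\mathbb{R}^{4m}$ and a partition of $[4m]$ into quadruples $N_1,\dots,N_m$ with the following property. Let $I\subseteq[m]$ be nonempty and let $N_I=\bigcup_{i\in I}N_i$. For $\nu\in N_I$, set $\sigma^0_\nu=1$ and*
$$\sigma^{t+1}_\nu=\operatorname{sign}\langle h_\nu,\Sigma^t\rangle,\qquad\text{where }\ \Sigma^t=\sum_{\mu\in N_I}\sigma^t_\mu h_\mu .$$
*Then for $0\le t<3(2^{|I|}-1)$, these inner products have absolute value at least $1/m$, and $\sigma^{t+1}\ne\sigma^t$.*

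*Proof.* We first build a threshold network on bits $z_1,\dots,z_{3m}\in\{0,1\}$, and then represent it by vectors.

*The network.* Module $i$ has three bits, $u_i=z_{3i}$, $v_i=z_{3i-1}$ and $w_i=z_{3i-2}$. Define its *reset signal* and the *inputs* of its bits by
$$\rho_i=\sum_{j>i}(w_j-v_j),\qquad \mathrm{in}_{3i}=\rho_i,\qquad \mathrm{in}_{3i-1}=\rho_i+u_i,\qquad \mathrm{in}_{3i-2}=\rho_i+v_i .$$
Each $\mathrm{in}_\nu$ is a linear form in the $z_\mu$ with $\mu>\nu$, with coefficients in $\{0,\pm1\}$. Put $\lambda_\nu=100^\nu$, and let $G$ be the symmetric matrix of the real quadratic form
$$z^{\mathsf T}Gz=\sum_{\nu=1}^{3m}\lambda_\nu z_\nu\,(z_\nu+6\,\mathrm{in}_\nu)+\frac2m\sum_{j<i}u_iw_j .$$

No monomial occurs in both sums. So $G_{\nu\nu}=\lambda_\nu$, and $|G_{\mu\nu}|\le3\lambda_{\min(\mu,\nu)}$ for $\mu\neq\nu$. The matrix with entries $G_{\mu\nu}/\sqrt{\lambda_\mu\lambda_\nu}$ has unit diagonal, and the absolute values of the other entries in any row sum to at most $6\sum_{j\ge1}10^{-j}=2/3$. Therefore $G$ is positive definite, with all eigenvalues at least $100/3$.

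Define thresholds
$$\theta_{3i}=\lambda_{3i}+3\lambda_{3i-1}+\frac1{2m},\qquad\theta_{3i-1}=2\lambda_{3i-1},\qquad\theta_{3i-2}=2\lambda_{3i-2},$$
and let $\psi_\nu(z)=(Gz)_\nu-\theta_\nu$. The bits of modules outside $I$ are held at $0$. In one step, all other bits are updated simultaneously: $z_\nu$ becomes $1$ if $\psi_\nu>0$, and $0$ if $\psi_\nu<0$.

For $\nu\in\{3i-1,3i-2\}$, the value $\psi_\nu$ differs from $\lambda_\nu(z_\nu+3\,\mathrm{in}_\nu-2)$ by at most $1+3\sum_{\mu<\nu}\lambda_\mu<\lambda_\nu/2$. For the remaining bit we have exactly
$$\psi_{3i}=\lambda_{3i}(u_i+3\rho_i-1)+3\lambda_{3i-1}(v_i-1)+\frac1m\Big(\sum_{j<i}w_j-\frac12\Big).$$
This gives the following rules, in each of which $|\psi_\nu|\ge1/(2m)$.

- The bit $v_i$ or $w_i$ becomes $1$ if its input is at least $1$, and becomes $0$ if its input is $0$.
- If $\rho_i=1$, then $u_i$ becomes $1$.
- If $\rho_i=0$ and $u_i=0$, then $u_i$ stays $0$.
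- If $\rho_i=0$ and $u_i=v_i=1$, then $u_i$ stays $1$ exactly when $w_j=1$ for some $j<i$.

*The network counts.* Write the state of module $i$ as $u_iv_iw_i$. Suppose every module is in state $111$ or $000$, and let $i$ be the smallest index in state $111$. The rules give the following three steps for the modules in $I$.

| Step | Modules $j>i$ | Module $i$ | Modules $j<i$ | Nonzero reset signals |
|---|---|---|---|---|
| start | $111$ or $000$ | $111$ | $000$ | none |
| 1 | unchanged | $011$ | $000$ | none |
| 2 | unchanged | $001$ | $000$ | $\rho_j=1$ for $j<i$ |
| 3 | unchanged | $000$ | $111$ | none |

A module $j>i$ in state $111$ is unchanged because $w_i=1$ before each of the three steps.

Read the modules in $I$ as the digits of a binary number, with larger indices more significant. The three steps subtract $1$ from this number. Starting with all modules of $I$ in state $111$, the network therefore changes state in each of the first $3(2^{|I|}-1)$ steps.

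*The vectors.* Choose $h_1,\dots,h_{3m}\in\mathbb{R}^{3m}$ with Gram matrix $G$, and let $h_1^*,\dots,h_{3m}^*$ be the dual basis. Let $b_1,\dots,b_m$ be an orthonormal basis of the orthogonal complement of $\mathbb{R}^{3m}$ in $\mathbb{R}^{4m}$. Put $N_i=\{3i-2,\,3i-1,\,3i,\,3m+i\}$ and
$$h_{3m+i}=\sum_{\nu=3i-2}^{3i}\big(h_\nu-2\theta_\nu h_\nu^*\big)+\Lambda b_i ,$$
where $\Lambda$ is large.

Encode a state $z$ by $\sigma_\nu=2z_\nu-1$ for $\nu\le3m$, and $\sigma_{3m+i}=1$. Then
$$\Sigma=\sum_{\nu\in N_I}\sigma_\nu h_\nu=2\sum_{\nu\in N_I,\ \nu\le3m}\big(z_\nu h_\nu-\theta_\nu h_\nu^*\big)+\Lambda\sum_{i\in I}b_i .$$
For $\nu\in N_I$ with $\nu\le3m$, this gives $\langle h_\nu,\Sigma\rangle=2\psi_\nu(z)$. For $i\in I$, the product $\langle h_{3m+i},\Sigma\rangle$ is $\Lambda^2$ plus a term that does not depend on $\Lambda$. It is therefore at least $1$ for all $I$ and $z$ once $\Lambda$ is large. So the signs follow the network step for step. □

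### 3.3 Starting the Counter

The counter needs two clusters of equal size whose bisector passes through it. Property 1 of a primed system is easiest to obtain for a very unequal partition, in which $H_1$ is a distant outlier. The next gadget leads from the unequal partition to the equal one.

**Lemma 3.5.** *There is an absolute constant $W\ge 8$ such that, for every $m$, there is a primed system in $\mathbb{R}^{4m+2}$ with $m$ modules of size $W$.*

*Proof.* Let $L$ be a large integer and put $\omega=1+L+L^2+L^3+L^4$. Consider the following weighted *sites* in the plane. We call the second coordinate the *height*.

| Site | $Q_0$ | $Q_1$ | $Q_2$ | $D$ | $Q_3$ | $E$ | $O$ | $P$ |
|---|---|---|---|---|---|---|---|---|
| Position | $(0,17)$ | $(0,9)$ | $(0,5)$ | $(-3,4)$ | $(0,3)$ | $(3,2)$ | $(0,0)$ | $-F/(\omega-4)$ |
| Weight | $1$ | $L$ | $L^2$ | $4$ | $L^3$ | $L^4$ | $8$ | $\omega-4$ |

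Here $F$ is the weighted sum of the first six sites. The total weight is $W=2\omega+8$, and the weighted sum of all eight sites is zero. Let $F'=F-4D$, and let $g$ be the vector of height $1$ orthogonal to $F'$. As $L\to\infty$,
$$F/L^4\to(3,2),\qquad F'/L^4\to(3,2),\qquad P\to(-3,-2),\qquad g\to(-\tfrac23,1).\tag{5}$$

Take $h_\nu$ and $N_i$ from Lemma 3.4, and identify the plane with the first factor of $\mathbb{R}^2\times\mathbb{R}^{4m}$. For each site $U\neq O$, module $Y_i$ contains as many copies of $U$ as its weight. In place of $O$, it contains the eight *counter points*
$$y_{\nu,s}=s\,\big(\epsilon^3\nu g,\ \epsilon^2h_\nu\big),\qquad\nu\in N_i,\quad s=\pm1 .$$
We say that these points have site $O$. Let $H_1$ consist of all copies of $Q_0$, and let $H_2$ consist of all copies of $Q_0$ and $Q_1$.

The parameters are chosen in the following order. We use finitely many strict inequalities about the sites, none of which involves $m$. We check them in the limit $L\to\infty$, and fix an absolute constant $L$ for which they all hold. We then take $\epsilon>0$ small in terms of $m$. The constants in $O(\cdot)$ may depend on $m$ but not on $\epsilon$.

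The primed system is this multiset translated so that $Z=(0,16)$ becomes the origin. In the limit, every site is within $\sqrt{333}<19$ of $Z$, so the norm condition holds. We continue to calculate in the untranslated coordinates.

*Property 1.* Call a planar vector $(\xi,\eta)$ *rising* if $\eta>0$ and $|\xi|\le3\eta$. In the limit, the differences between consecutive sites, in order of height, are
$$(3,2),\quad(3,2),\quad(-3,1),\quad(-3,1),\quad(3,1),\quad(0,4),\quad(0,8).$$
These are rising, and so are their sums and the limit of $g$.

For each site $U\neq Q_0$, the limit of $Z-U$ is a vector $(\xi',\eta')$ with $\eta'>0$ and $|\xi'|\le\eta'/4$. Its inner product with a rising vector $(\xi,\eta)$ is at least $\eta\eta'/4>0$. On the other hand, $Q_0-Z=(0,1)$. Thus, if $\Delta$ is $g$ or is a higher site minus a lower one, then
$$\langle\Delta,Q_0-Z\rangle>0\qquad\text{and}\qquad\langle\Delta,U-Z\rangle<0\ \text{ for every site }U\ne Q_0.\tag{6}$$

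For small $\epsilon$, this proves Property 1 for pairs $y,y'$ with different sites. The only other pairs with different positions are pairs of counter points, $y=y_{\nu,s}$ and $y'=y_{\nu',s'}$. For any point $y''$ with site $U$, we have
$$\langle y'-y,\ y''-Z\rangle=\epsilon^3(s'\nu'-s\nu)\,\langle g,U-Z\rangle+O(\epsilon^4).$$
The integer $s'\nu'-s\nu$ is nonzero, so (6) settles this case too.

*Properties 2 and 3.* Start `2-means` on $Y_I$ with $B=Y_I\cap H_1$ and $A=Y_I\setminus H_1$. The run proceeds as follows.

1. The cluster $B$ gains $Q_1$, with the margin that Property 2 requires.
2. It gains $Q_2$, then $D$ and $Q_3$, and then $E$. The clusters now have equal size, so their bisector passes through $O$.
3. The arrival of $E$ has turned the bisector far enough that $D$ returns to $A$. In the same iteration, half of the counter points enter $B$. The sizes remain equal.
4. From then on only counter points move, and they follow Lemma 3.4.

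Appendix A verifies each step and derives both properties. □

Lemmas 3.3 and 3.5 together prove Theorem 3.1. The dimension used is $5m+2+Wm\le2Wm=n$.

### 3.4 Integer Coordinates

The construction does not rely on exact real arithmetic.

**Proposition 3.6.** *The points in Theorem 3.1 can be taken to have integer coordinates of $O(n)$ bits each.*

*Proof.* In Lemma 3.4, the eigenvalues of $G$ are at least $1$, so the dual vectors have norm at most $1$. Hence $\Lambda=2^{O(m)}$ suffices, and every $h_\nu$ has norm $2^{O(m)}$.

In Lemma 3.5 and Appendix A, the constants in the error terms are therefore $2^{O(m)}$, while the coefficients of the leading terms have absolute value $\Omega(1/m)$. So we may take $\epsilon=2^{-\Theta(m)}$. In Lemma 3.3 we may then take $\kappa=(0,1)$ and $\delta=2^{-\Theta(m)}$. With these choices, every comparison of squared distances used in the proof holds with margin $2^{-O(m)}$.

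The data points have bounded norm. Moving each by at most $\zeta\le1$ therefore changes each of these squared distances by $O(\zeta)$. We can thus round all coordinates to multiples of $2^{-Cm}$, for a large constant $C$, and rescale. The spread stays below $10$. □

## 4 Upper Bounds

We now ask how far Corollary 3.2 could be strengthened. The cost of a partition $\mathcal C$ and the cost of a seeding $S$ are
$$\phi(\mathcal C)=\sum_{C\in\mathcal C}\sum_{x\in C}\|x-\mathrm{cm}(C)\|^2,\qquad\phi(S)=\sum_{x\in X}\min_{s\in S}\|x-s\|^2 .$$
We use a standard identity (see [2, Lemma 4.1]).

**Lemma 4.1.** *For every finite nonempty set $C$ and every point $z$,*
$$\sum_{x\in C}\|x-z\|^2=\sum_{x\in C}\|x-\mathrm{cm}(C)\|^2+|C|\,\|z-\mathrm{cm}(C)\|^2 .$$

It follows that every partition in a run costs at most $\phi(S)$, and that the cost drops strictly whenever a center moves. The first $T(X,S)-1$ partitions are therefore distinct. The usual counting arguments now give the following.

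**Proposition 4.2.** *Let $X\subset\mathbb{R}^d$ have $n$ points. Every seeding $S$ of size $k$ satisfies $T(X,S)\le k^n+1$. If $k=2$ and ties go to the first center, then $T(X,S)\le1+\sum_{j\le d+1}\binom nj$.*

*Proof.* There are at most $k^n$ partitions. In the second case, each partition is cut out by a closed halfspace. Halfspaces in $\mathbb{R}^d$ have VC dimension $d+1$, so by Sauer's lemma [10] they cut out at most $\sum_{j\le d+1}\binom nj$ subsets of $X$. □

So for each fixed $k\ge2$, the exponent in Corollary 3.2 is optimal up to a constant factor. The second bound is $2^{o(n)}$ when $d=o(n)$. Since the corollary includes $k=2$, it requires dimension $\Omega(n)$.

Finally, we limit the range of $k$. When $k$ is close to $n$, there are few partitions into $k$ parts. A run may lose clusters, however, so we must choose a seeding from which it cannot lose many.

**Theorem 4.3.** *For every set $X$ of $n$ points and every $k$ with $1\le k\le n$, some seeding $S$ of size $k$ satisfies $T(X,S)\le n^{4(n-k)}+1$.*

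*Proof.* Let $a=n-k$. The case $a=0$ is trivial, so assume $a\ge1$. Choose $S$ to minimize $\phi(S)$ among seedings of size $k$, and note that $\phi(S)>0$.

Let $\mathcal C$ be a partition in the run, with $n-a'$ clusters, so that $a'\ge a$. In each cluster, choose as representative a point nearest to the center of mass. By Lemma 4.1, the squared distances from the $a'$ other points to their representatives sum to at most $2\phi(\mathcal C)\le2\phi(S)$.

Among these $a'$ points, take the $a$ that are closest to their representatives, and remove them from $X$. What remains is a seeding of size $k$ and cost at most $2\phi(S)\,a/a'$. The minimality of $S$ gives $a'\le2a$.

Thus $\mathcal C$ is determined by a list of $2a$ pairs, each consisting of a point and its representative, with repetitions allowed. There are at most $n^{4a}$ such lists. □

Consequently, a lower bound of $2^{\Omega(n)}$ for every seeding of size $k$ requires $n-k=\Omega(n/\log n)$.

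## 5 Further Work

There is a gap between the range $k\le cn$, in which every seeding can take $2^{\Omega(n)}$ iterations, and the range $k=n-o(n/\log n)$, in which some seeding always takes $2^{o(n)}$. We do not know whether every point set has a fast seeding of size $n/2$.

In fixed dimension, the bound of [7] rules out a superpolynomial lower bound for constant $k$. It leaves open whether, for some large $k$, a planar point set can be slow from every seeding of size $k$.

Our theorem also requires the initial centers to be data points. Some restriction is necessary, since the centers of an optimal clustering converge at once. It would be interesting to know whether a similar bound holds when the method starts from a uniformly random partition.

## A 2-means trace for Lemma 3.5

We verify Properties 2 and 3 of Definition 3.1. Both are unaffected by translation, so we keep $O$ at the origin. Fix a nonempty $I\subseteq[m]$, let $r=|I|$, and let $\sigma^t$ be as in Lemma 3.4. Table 1 defines partitions $\Pi_1,\Pi_2,\dots$ of $Y_I$ into clusters $A$ and $B$.

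| Partition | Contents of $B$ | Limit of $\mathrm{cm}(A)$ | Limit of $\mathrm{cm}(B)$ | Limit of the bisector |
|---|---|---|---|---|
| $\Pi_1$ | $Q_0$ | $(0,0)$ | $(0,17)$ | height $8.5$ |
| $\Pi_2$ | $Q_0,Q_1$ | $(0,0)$ | $(0,9)$ | height $4.5$ |
| $\Pi_3$ | $Q_0,Q_1,Q_2$ | $(0,0)$ | $(0,5)$ | height $2.5$ |
| $\Pi_4$ | $Q_0,\dots,Q_3,D$ | $(0,0)$ | $(0,3)$ | height $1.5$ |
| $\Pi_5$ | $Q_0,\dots,Q_3,D,E$ | $(-3,-2)$ | $(3,2)$ | $(3,2)^\perp$ |
| $\Pi_{6+t}$ | $Q_0,\dots,Q_3,E$, and $y_{\nu,\sigma^t_\nu}$ for $\nu\in N_I$ | $(-3,-2)$ | $(3,2)$ | $(3,2)^\perp$ |

Table 1: The run on $Y_I$, for $0\le t\le3(2^r-1)$. A site stands for all of its copies in $Y_I$. Limits are taken as $\epsilon\to0$ and then $L\to\infty$.

**From $\Pi_1$ to $\Pi_5$.** In these partitions all counter points lie in $A$, where they cancel in pairs. The centers are therefore exactly the weighted means of the corresponding sites, and they do not depend on $I$, $m$ or $\epsilon$.

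In $\Pi_1,\dots,\Pi_4$, the center of $B$ tends to the heaviest site in $B$. The center of $A$ tends to $0$, because the sum of all points is zero and $B$ holds an $O(1/L)$ fraction of them. This gives the first four bisectors in the table.

The limiting heights of the sites are $17,9,5,4,3,2,0,-2$. None lies on one of these bisectors, and the sites above each bisector are those listed in the next row. So for large $L$ and small $\epsilon$, the partition $\Pi_j$ is followed by $\Pi_{j+1}$ for $j=1,\dots,4$, with no ties.

**Property 2.** The centers in Property 2 are those of $\Pi_1$. For a site of height $\eta$, the quantity in question tends to $34\eta-289$. This is at least $17$ for $Q_0$ and $Q_1$, and at most $-119$ for every other site. Property 2 follows.

**From $\Pi_5$ to $\Pi_6$.** In $\Pi_5$ and in every $\Pi_{6+t}$, each module contributes exactly $\omega+4=W/2$ points to $B$. Since all points sum to zero, $\mathrm{cm}(A)=-\mathrm{cm}(B)$. A point therefore joins $B$ if its inner product with the sum of $B$ is positive, and joins $A$ if it is negative.

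The inner product of $(3,2)$ with each of $Q_0,\dots,Q_3,E$ is positive. With $D$ it is $-1$, and with the limit of $P$ it is $-13$. So by (5), for large $L$,
$$\langle U,F\rangle\text{ and }\langle U,F'\rangle\text{ are positive for }U\in\{Q_0,\dots,Q_3,E\}\text{ and negative for }U\in\{D,P\}.\tag{7}$$

In $\Pi_5$ the sum of $B$ is $(rF,0)$, so (7) places all points other than the counter points as in $\Pi_6$. For the counter point $y_{\nu,s}$, the inner product is $s\,\epsilon^3\nu\,r\langle g,F\rangle$. Since $g\perp F'$, we have $\langle g,F\rangle=4\langle g,D\rangle$, which tends to $24$. Hence $y_{\nu,s}$ joins $B$ if $s=1$, and $A$ if $s=-1$. As $\sigma^0_\nu=1$, the result is $\Pi_6$.

**From $\Pi_{6+t}$ to $\Pi_{7+t}$.** Let $0\le t<3(2^r-1)$. The sum of $B$ is
$$\Big(rF'+\epsilon^3\sum_{\mu\in N_I}\sigma^t_\mu\,\mu\,g,\ \ \epsilon^2\Sigma^t\Big).$$
Its inner product with a site $U\ne O$ is $r\langle U,F'\rangle+O(\epsilon^3)$. By (7), the copies of these sites stay where they are.

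Since $g\perp F'$, its inner product with $y_{\nu,s}$ is
$$s\,\epsilon^4\langle h_\nu,\Sigma^t\rangle+O(\epsilon^6).$$
By Lemma 3.4, $|\langle h_\nu,\Sigma^t\rangle|\ge1/m$. So for small $\epsilon$, the point $y_{\nu,s}$ joins $B$ if $s=\sigma^{t+1}_\nu$, and joins $A$ otherwise. The result is $\Pi_{7+t}$, which differs from $\Pi_{6+t}$. There are finitely many pairs $(I,t)$, so one $\epsilon$ serves for all of them.

**Property 3.** The initial partition in Property 3 is $\Pi_2$. We have shown that it is followed by $4+3(2^r-1)\ge2^r$ iterations, each of which has no ties and changes the partition. In every row of Table 1, each cluster contains the same positive number of points from every module in $I$. This completes the proof of Lemma 3.5.
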